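\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\T}{{\mathsf T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Round--Core Exponent of Deterministic Cell-testing Algorithms for
Multiparametric Mixed-integer Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate explicit solutions of multiparametric mixed-integer convex programs
can be built by asking a solver, simplex by simplex, for a binary vector that is
nearly optimal throughout the simplex. We study how far this process can be
parallelized when the solver is a black box that may return any valid answer.
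The parameter set is a fixed polytope of dimension $p\ge2$. We assume that it is
covered, with overlap $1/\psi$, by unknown polyhedra that use $N$ half-spaces in
all and on each of which one binary vector is certifiably near-optimal. For
$N\ge4r$, the number of cores that a deterministic algorithm needs in order to
finish in $r$ rounds of such queries is $\psi^\alpha$, up to factors polynomial
in $N$, $r$ and $\log\psi$, where
\[
\alpha=\min_{k\in\{0,\dots,p-1\}}\frac{p(p+1)+k(k+1)}{2(r+k)}.
\]
The lower bound holds for programs with linear constraints and zero cost. The
upper bound comes from a new algorithm, since bisection can need on the order of
$\psi^{p-1}$ queries even for $N=4$. In the asymptotic regime of many rounds and
small $N$, randomization saves at most a factor of four in the number of rounds.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xplicit} hybrid model predictive control moves the solution of
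a mixed-integer convex program (MICP) off-line, where it can take millions of
solver calls. Malyuta and A\c{c}{\i}kme\c{s}e \cite{MA} spread these calls over
several hundred cores. Their method bisects simplices in a $p$-dimensional
parameter set until each one can be given a single near-optimal binary vector.
They state a tree depth of $\mathcal O(p^2\log\psi)$, where the condition number
$\psi$ grows as the overlap between regions of near-optimality shrinks. They
also observe that extra cores compensate for extra work only up to a point. We
ask where this limit lies for any method that uses the solver in the same way.

Recursive subdivision was used earlier for continuous programs, with simplices
\cite{BF} and with boxes \cite{Jo}. It was applied to mixed-integer feasibility
in \cite{MACB}, where the depth is estimated by counting the $p(p+1)/2$ edges of
a simplex. Kearfott's bound \cite{Ke} shows that $\mathcal O(p\log\psi)$
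bisections already reduce a diameter by the factor $\psi$. However, depth
measures parallel time only if a whole level of the tree fits on the available
cores. None of these works bounds from below the time of other algorithms.

Trade-offs between rounds and queries are known for ordered search \cite{Sn},
convex minimization \cite{Ne}, and local search and fixed points in fixed
dimension \cite{BL}. Closest to our setting, Goldberg and Marmolejo-Coss\'io
\cite{GM} learn a convex partition in fixed dimension with a number of adaptive
point queries that is polylogarithmic in the accuracy. Black et al.\ \cite{BMSS}
treat axis-aligned partitions, also with few rounds. In those problems the
regions are disjoint. In ours they overlap, and the solver may return a binary
vector that is useless outside the queried cell. The answer is then no more
informative than a subset query in the sense of Angluin \cite{An}.

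We prove a lower bound and give an algorithm with the same exponent. Both
concern algorithms that choose simplices and submit them to a black-box solver,
and only these queries are counted. The dimension is fixed, and the program has
a solution described by $N$ half-spaces with overlap $1/\psi$
(Definition~\ref{def:simple}). For $N\ge 4r$, the least number $W^*$ of cores
with which a deterministic algorithm always finishes in $r$ rounds satisfies
\begin{equation}
\label{eq:main}
c\,r^{-p-1}\psi^{\alpha}\le W^*\le C(Nr\log\psi)^{2p}\psi^{\alpha},
\end{equation}
with $\alpha$ as in the abstract. In the range of Corollary~\ref{cor:rounds},
the optimal number of rounds on $W$ cores is therefore
\begin{equation}
\label{eq:rounds}
(1+o(1))\,\frac{p(p+1)}{2}\,\frac{\log\psi}{\log W}.
\end{equation}
Thus $p^2\log\psi$, although pessimistic as a count of bisections, is the true
scale of parallel time in this range, and additional cores divide it only by
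$\log W$. We also prove a randomized lower bound of one quarter of
\eqref{eq:rounds}, and show that bisection can need $\psi^{p-1-o(1)}$ rounds. We
know of no earlier round lower bound for this problem.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:algorithm} gives
the algorithm and Section~\ref{sec:properties} analyzes it.
Section~\ref{sec:examples} constructs the hard programs, and
Section~\ref{sec:conclusion} lists what remains open.

\textit{Notation}: $\ball$ is the closed Euclidean unit ball and
$\mathcal Q\triangleq[0,1]^p$. Logarithms are binary unless a base is shown.
Simplices may have dimension less than $p$. The width of a set $\mathcal S$
along a vector $u$ is
$w(u,\mathcal S)\triangleq\sup_{\theta,\theta'\in\mathcal S}u^\T(\theta-\theta')$.
The letters $c$ and $C$ denote positive constants that depend only on the
parameter set $\Theta$, and hence on $p$. Their values may change from line to
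line.

\section{Problem Formulation}
\label{sec:problem}

We consider the programs of \cite{MA}:
\begin{equation}
\label{eq:P}
\begin{aligned}
V^*(\theta)=\ &\min_{x,\delta}\ f(\theta,x,\delta)\quad\text{s.t.}\\
&g(\theta,x,\delta)=0,\ h(\theta,x,\delta)\in\mathcal K.
\end{aligned}
\tag{P$_\theta$}
\end{equation}
Here $\mathcal K$ is a convex cone and the binary vector $\delta$ is called a
\textit{commutation}. For each $\delta$, $f$ is convex and $g,h$ are affine in
$(\theta,x)$. Fixing $\delta$ leaves a convex program, whose optimal cost
$V_\delta^*(\theta)$ is convex in $\theta$. We assume that costs are
non-negative and that minima are attained.

The parameter ranges over a fixed polytope $\Theta\subset\reals^p$, $p\ge2$, on
which \eqref{eq:P} is feasible. Coordinates are chosen so that
$\mathcal Q\subseteq\Theta$, and $D$ is the diameter of $\Theta$. The tolerance
is $\epsilon(v)\triangleq\max\{\epsilon_{\mathrm a},\epsilon_{\mathrm r}v\}$,
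where $\epsilon_{\mathrm a}>0$ and $\epsilon_{\mathrm r}\ge0$. Put
$\sigma\triangleq1/(3+\epsilon_{\mathrm r})$.

\begin{definition}
Let $\delta$ be feasible at the vertices of a simplex
$\mathcal R\subseteq\Theta$, and let $\bar V_\delta$ be the affine interpolant
of $V_\delta^*$ at these vertices. Then $\delta$ \textnormal{certifies}
$\mathcal R$ if
\[
\bar V_\delta(\theta)-V^*(\theta)<\epsilon(V^*(\theta))
\quad\forall\theta\in\mathcal R.
\]
It \textnormal{strongly certifies} $\mathcal R$ if this holds with
$\sigma\epsilon$ in place of $\epsilon$.
\end{definition}

Certification is the stopping criterion of \cite{MA}, where it is checked with
one MICP. On a certified simplex, interpolating the optimal decision vectors of
the vertices gives a feasible $\epsilon$-suboptimal solution
\cite[Theorem~2]{MA}. A finite cover of $\Theta$ by certified simplices is
therefore an explicit solution. By convexity of $V_\delta^*$, every subsimplex
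of a certified simplex is certified. A cover can thus be refined into a
partition, with more cells but with no further MICP.

\begin{definition}
\label{def:test}
A \textnormal{test} of a simplex $\mathcal R\subseteq\Theta$ either accepts it
and returns a commutation that certifies it, or rejects it. Rejection is allowed
only if no commutation strongly certifies $\mathcal R$.
\end{definition}

\begin{definition}
An \textnormal{$(r,W)$-algorithm} runs at most $W$ tests in each of $r$ rounds.
The tests of a round are chosen measurably from the answers of earlier rounds.
The algorithm may inspect the convex program of every returned commutation, and
it has no other access to \eqref{eq:P}. All computation besides tests is free.
The algorithm \textnormal{succeeds} if it outputs a finite cover of $\Theta$ by
simplices, each certified by a returned commutation.
\end{definition}

To succeed on a program, an algorithm must succeed for all answers allowed by
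Definition~\ref{def:test}. This reflects the subproblems of \cite{MA,MACB},
which ask the solver to find any commutation with the required property.

Overlap alone does not lead to a trade-off. A program can have on the order of
$\psi^p$ indispensable commutations, each serving a cell of size about $1/\psi$,
and then a uniform grid tested in one round is as good as any method.
Adaptivity is useful when a small solution exists but is not known.

\begin{definition}
\label{def:simple}
The program is \textnormal{$(N,\gamma)$-simple} if there are polyhedra in
$\reals^p$, called \textnormal{patches}, each an intersection of closed
half-spaces from one list of at most $N$, such that:
\begin{enumerate}
\item for every $\theta\in\Theta$, some patch contains $\gamma\ball+\theta$;
\item for every patch $\mathcal S$, some commutation strongly certifies all
simplices in $\mathcal S\cap\Theta$.
\end{enumerate}
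\end{definition}

Such a program has overlap at least $\gamma$ in the sense of
\cite[Definition~5]{MA}. We write $\psi\triangleq1/\gamma$ and assume
$\psi\ge2$ and $N\ge1$. Algorithms know $\Theta$, $N$ and $\gamma$, but not the
patches.

\begin{definition}
Let $G(y)\triangleq\int_0^y\lceil s\rceil\,\mathrm ds$. The
\textnormal{exponent} $\alpha=\alpha(p,r)$ is the unique solution in $(0,p]$ of
\begin{equation}
\label{eq:alpha}
G(p)-G(\alpha)=(r-1)\alpha.
\end{equation}
\end{definition}

On $[0,p]$, $G(y)$ is the maximum of $(k+1)y-k(k+1)/2$ over $k=0,\dots,p-1$.
Substituting this in \eqref{eq:alpha} gives the formula in the abstract. In
particular, $\alpha=p$ for $r=1$, and $\alpha=p(p+1)/(2r)$ for $r\ge p(p+1)/2$.
Table~\ref{tab:alpha} lists some values. The function $G$ enters both bounds
through the following lemma.

\begin{table}
\centering
\caption{The exponent $\alpha$ in the dimensions of the examples of \cite{MA}.}
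\label{tab:alpha}
\begin{tabular}{c|ccccccc}
$r$ & 1 & 2 & 3 & 4 & 5 & 10 & 20\\ \hline
$p=2$ & 2 & 4/3 & 1 & 3/4 & 3/5 & 3/10 & 3/20\\
$p=4$ & 4 & 16/5 & 13/5 & 13/6 & 11/6 & 1 & 1/2
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:G}
Let $z\in[0,1]^p$, $\ell\in[0,1]$ and $\ell\le y\le\sum_jz_j$. Then
\begin{align}
\textstyle\sum_j jz_j&\ge G(y),\label{eq:Ga}\\
\textstyle\sum_j\min\{\ell,z_j\}&\ge G(y)-G(y-\ell).\label{eq:Gb}
\end{align}
\end{lemma}

\begin{proof}
Both left-hand sides are concave and non-decreasing in $z$. It therefore
suffices to check the vertices of $\{z\in[0,1]^p:\sum_jz_j=y\}$. These are the
permutations of $(1,\dots,1,y-n,0,\dots,0)$, with $n=\lfloor y\rfloor$ ones. The
displayed order minimizes $\sum_jjz_j$ and gives $G(y)$. At every vertex the sum
in \eqref{eq:Gb} is $n\ell+\min\{\ell,y-n\}$, which equals $G(y)-G(y-\ell)$.
\end{proof}

\section{Parallel Solution of \eqref{eq:P}}
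\label{sec:algorithm}

\subsection{Test Computation}

We first check that a test costs about as much as processing one node in
\cite{MA}.

\begin{lemma}
A test can be carried out with at most $p+3$ MICPs.
\end{lemma}

\begin{proof}
Compute $V^*(v_i)$ at each vertex $v_i$ of $\mathcal R$. With one MICP that has
a copy of $x$ for each vertex, find $\delta'$ such that
\begin{equation}
\label{eq:vertex}
V^*_{\delta'}(v_i)\le V^*(v_i)+\sigma\epsilon(V^*(v_i))\quad\forall i.
\end{equation}
With one more MICP, check whether $\delta'$ certifies $\mathcal R$. Accept if
both steps succeed.

Suppose that $\delta$ strongly certifies $\mathcal R$. Then $\delta$ satisfies
\eqref{eq:vertex}, so some $\delta'$ is found. Since $0\le V^*\le V_\delta^*$,
we have
$\bar V_{\delta'}\le(1+\sigma\epsilon_{\mathrm r})\bar V_\delta+\sigma\epsilon_{\mathrm a}$
at the vertices, and hence on $\mathcal R$. With $v=V^*(\theta)$,
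\begin{align*}
\bar V_{\delta'}(\theta)
&<(1+\sigma\epsilon_{\mathrm r})(v+\sigma\epsilon(v))+\sigma\epsilon_{\mathrm a}\\
&\le v+\sigma(3+\sigma\epsilon_{\mathrm r})\epsilon(v)\le v+\epsilon(v).
\end{align*}
Thus $\mathcal R$ is accepted.
\end{proof}

\subsection{Cell Selection}

The algorithm learns the shape of its next cells from rejections. Say that a
hyperplane $H$ with unit normal $n_H$ \textit{cuts} $\mathcal R$ if
$H\cap\mathcal R\ne\emptyset$ and $w(n_H,\mathcal R)\ge\gamma$.

\begin{lemma}
\label{lem:cut}
In an $(N,\gamma)$-simple program, every rejected simplex is cut by the boundary
of one of the listed half-spaces.
\end{lemma}

\begin{proof}
Take $\theta\in\mathcal R$ and a patch containing $\gamma\ball+\theta$. Since
$\mathcal R$ was rejected, one of its points violates a half-space of this
patch. The point $\theta$ satisfies the same half-space with margin $\gamma$.
\end{proof}

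After round $t$, let $\mathcal H_t$ be a smallest set of hyperplanes such that
each simplex rejected in that round is cut by one of them. By
Lemma~\ref{lem:cut}, $|\mathcal H_t|\le N$. These hyperplanes need not be close
to the true patch boundaries. Let $d_H(\theta)$ be the smallest of
$\gamma,2\gamma,4\gamma,\dots$ that is at least $\dist(\theta,H)$, and define
\begin{equation}
\label{eq:A}
A_t(\theta)\triangleq I+\sum_{j=1}^t\sum_{H\in\mathcal H_j}
\frac{n_Hn_H^\T}{d_H(\theta)^2}.
\end{equation}
This is a rounded form of the matrix that defines the Dikin ellipsoid in
interior-point methods \cite{Di}.

A \textit{class} after round $t$ is a maximal subset of $\Theta$ on which all
the functions $d_H$ in \eqref{eq:A} are constant. Initially, $\Theta$ is the
only class. On a class $\mathcal C$ the matrix $A_t$ is constant. Denote its
eigenvalues by $s_1^2\ge\dots\ge s_p^2$, with $s_i>0$, and its orthonormal
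eigenvectors by $e_1,\dots,e_p$.

For $l\in\reals^p$ with positive entries, the set of simplices
$\mathrm{Grid}(\mathcal C,l)$ is obtained as follows. Tile $\reals^p$ with boxes
whose edges are $l_ie_i$, keep those that meet $\mathcal C$, intersect each with
$\Theta$, and triangulate without new vertices. Each box yields at most $C$
simplices. Algorithm~\ref{alg} tries grids of many aspect ratios at once. Its
parameters are
\[
\rho\triangleq\sqrt{D^2+4Nr},\quad\Psi\triangleq\rho\psi,\quad
L\triangleq\lceil\log((8p)^p\Psi^\alpha)\rceil.
\]
A point is \textit{uncovered} if no accepted simplex contains it.

\begin{algorithm}
\caption{Explicit solution in $r$ rounds.}
\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,r$}
\For{each current class $\mathcal C$ with an uncovered point}
\State Compute $s_i,e_i$ from $A_{t-1}$ on $\mathcal C$
\If{$t<r$}
\For{each $b\in\mathbb Z_{\ge0}^p$ with $\sum_ib_i=L$}
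\State Queue $\mathrm{Grid}(\mathcal C,l)$, $l_i=2^{-b_i}/s_i$
\EndFor
\Else
\State Queue $\mathrm{Grid}(\mathcal C,l)$, $l_i=\gamma/p$
\EndIf
\EndFor
\State Test the simplices queued in this round in parallel
\State Choose $\mathcal H_t$ and update the classes
\EndFor
\State Output all accepted simplices and their commutations
\end{algorithmic}
\end{algorithm}

\section{Properties}
\label{sec:properties}

Throughout this section the program is $(N,\gamma)$-simple.

\subsection{Convergence}

The simplices of round $r$ have diameter less than $\gamma$. No hyperplane cuts
them, so they are all accepted by Lemma~\ref{lem:cut}. Hence Algorithm~\ref{alg}
succeeds. To show that little is left for this last round, we use the potential
\[
\Phi(A)\triangleq\prod_{i=1}^p(s_1s_2\cdots s_i)=\prod_{i=1}^ps_i^{\,p+1-i},
\]
where $s_1^2\ge\dots\ge s_p^2$ are the eigenvalues of $A$.

\begin{lemma}
\label{lem:progress}
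If $\theta$ is uncovered after round $t<r$, then
$\Phi(A_t(\theta))\ge\Psi^\alpha\,\Phi(A_{t-1}(\theta))$.
\end{lemma}

\begin{proof}
Let $s_i,e_i$ belong to $A_{t-1}(\theta)$. For $H\in\mathcal H_t$ put
$u_H\triangleq n_H/d_H(\theta)$, and let
\[
\beta_i\triangleq\max\Big\{1,\ \max_{H\in\mathcal H_t}|u_H^\T e_i|/s_i\Big\}.
\]
We claim that $\prod_i\beta_i>\Psi^\alpha$. Otherwise the integers
$b_i=\lceil\log(4p\beta_i)\rceil$ sum to at most $L$. Increase $b_1$ until they
sum to $L$. The grid for this $b$ and the class of $\theta$ has a simplex
$\mathcal R\ni\theta$. It was rejected, so some $H\in\mathcal H_t$ cuts it. Then
\[
w(n_H,\mathcal R)\ge\max\{\gamma,\dist(\theta,H)\}\ge d_H(\theta)/2.
\]
As $\mathcal R$ lies in a box of the grid, we reach the contradiction
\[
\frac12\le w(u_H,\mathcal R)\le\sum_i\frac{|u_H^\T e_i|}{s_i2^{b_i}}
\le\sum_i\frac{\beta_i}{2^{b_i}}\le\frac14.
\]

Now let $\tilde s_1^2\ge\dots\ge\tilde s_p^2$ be the eigenvalues of
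$A_t(\theta)$. By eigenvalue interlacing, $(\tilde s_1\cdots\tilde s_i)^2$ is at
least the determinant of the compression of $A_t(\theta)$ to the span of
$e_1,\dots,e_i$. For each $H\in\mathcal H_t$ we have
$A_t(\theta)\succeq A_{t-1}(\theta)+u_Hu_H^\T$, so
\[
(\tilde s_1\cdots\tilde s_i)^2\ge(s_1\cdots s_i)^2
\Big(1+\sum_{j\le i}\frac{(u_H^\T e_j)^2}{s_j^2}\Big).
\]
Hence $\tilde s_1\cdots\tilde s_i\ge\beta_i\,s_1\cdots s_i$. Multiplying over
$i$ and using the claim completes the proof.
\end{proof}

\subsection{Complexity}

\begin{theorem}
\label{thm:upper}
For every $r\ge1$, there is a deterministic $(r,W)$-algorithm with
$W\le C(Nr\log\psi)^{2p}\psi^\alpha$ that succeeds on every
$(N,\gamma)$-simple program.
\end{theorem}

\begin{proof}
If $Nr>\psi$, one round on a uniform grid of $C\psi^p$ simplices is enough.
Otherwise we use Algorithm~\ref{alg}, for which $L\le C\log\psi$.

Each $H\in\mathcal H_t$ meets $\Theta$. On $\Theta$, the value $d_H(\theta)$ is
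thus determined by the position of $\theta$ relative to at most $C\log\psi$
translates of $H$. An arrangement of $n\ge1$ hyperplanes in $\reals^p$ has at
most $Cn^p$ faces \cite[Chapter~6]{Mat}. There are therefore at most
$C(Nr\log\psi)^p$ classes at any time.

Fix a class $\mathcal C$. By \eqref{eq:A}, $1\le s_i^2\le1+Nr\psi^2\le\Psi^2$.
For $\theta,\theta'\in\mathcal C$ we have
$|n_H^\T(\theta-\theta')|\le2d_H(\theta)$, which gives
$(\theta-\theta')^\T A_t(\theta)(\theta-\theta')\le\rho^2$. Thus
$w(e_i,\mathcal C)\le\rho/s_i$, and the number of boxes in
$\mathrm{Grid}(\mathcal C,l)$ is at most
\begin{equation}
\label{eq:boxes}
\prod_i\Big(\frac{\rho}{s_il_i}+2\Big).
\end{equation}
In a round $t<r$ this is at most $(3\rho)^p2^L\le C\rho^p\Psi^\alpha$, and there
are at most $(L+1)^{p-1}$ grids per class.

In round $r$, \eqref{eq:boxes} is at most $C\prod_i(\Psi/s_i)=C\Psi^y$, where
$z_{p+1-i}\triangleq1-\log_\Psi s_i\in[0,1]$ and $y\triangleq\sum_jz_j$. The
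class has an uncovered point. Lemma~\ref{lem:progress}, $\Phi(I)=1$ and
\eqref{eq:Ga} give
\[
(r-1)\alpha\le\log_\Psi\Phi(A_{r-1})=G(p)-\sum_jjz_j\le G(p)-G(y).
\]
By \eqref{eq:alpha}, $y\le\alpha$.

Every round therefore has at most
$C(Nr\log\psi)^p(\log\psi)^{p-1}\rho^p\Psi^\alpha$ tests. Finally,
$\rho^p\Psi^\alpha\le\rho^{2p}\psi^\alpha\le C(Nr)^p\psi^\alpha$.
\end{proof}

\section{Worst-case Examples}
\label{sec:examples}

All of our examples are \textit{covering programs}. Take a finite family of
polytopes, called \textit{members}, whose union is $\Theta$, and label them by
commutations. Let $f=0$, and let $h(\theta,x,\delta)\ge0$ list the inequalities
of the member labeled $\delta$. Unused labels are infeasible. A commutation then
certifies $\mathcal R$, strongly or not, exactly when its member contains
$\mathcal R$. A test returns such a member if there is one, and an algorithm can
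succeed only if the returned members cover $\Theta$.

Finite costs do not vary in these programs. If such a program is
$(N,\gamma)$-simple, its condition number in the sense of \cite{MA} is thus at
most $\psi$. One may also add a commutation that is feasible everywhere at cost
$\epsilon_{\mathrm a}$. It certifies nothing and changes no test, so the round
and test lower bounds persist when feasibility is trivial.

Given affine functions $\varphi_1,\dots,\varphi_r$, put
$\mathcal Z_0\triangleq\reals^p$ and define the \textit{cores} and
\textit{sides}
\begin{align*}
\mathcal Z_t&\triangleq\mathcal Z_{t-1}\cap\{|\varphi_t|\le3\},\\
\mathcal S_t^\pm&\triangleq\mathcal Z_{t-1}\cap\{\pm\varphi_t\ge1\}.
\end{align*}
When these sets serve as members, they are intersected with $\Theta$.

\begin{lemma}
\label{lem:nested}
If $\|\nabla\varphi_t\|_2\le\psi$ for all $t$, then any covering program whose
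members include all sides and $\mathcal Z_r$ is $(4r,\gamma)$-simple.
\end{lemma}

\begin{proof}
Use these sets as patches. They involve $4r$ half-spaces. On
$\gamma\ball+\theta$, each $\varphi_t$ differs from $\varphi_t(\theta)$ by at
most $1$. If $t$ is the first index with $|\varphi_t(\theta)|>2$, the ball lies
in $\mathcal S_t^+$ or $\mathcal S_t^-$. If there is no such index, it lies in
$\mathcal Z_r$.
\end{proof}

Members that are not patches will be called \textit{decoys}. They allow the
solver to accept a simplex without disclosing a patch. The next lemma shows that
a cell of large volume fits into few slabs.

\begin{lemma}
\label{lem:width}
A polytope $\mathcal R\subset\reals^q$ of positive volume contains points
$v_0,\dots,v_q$ such that $E\triangleq[v_1-v_0,\dots,v_q-v_0]$ satisfies
$|\det E|\ge2^{-q}\vol\mathcal R$. Moreover,
\begin{equation}
\label{eq:width}
\vol\mathcal R\cdot\vol\{u:w(u,\mathcal R)\le6\}\le24^q.
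\end{equation}
\end{lemma}

\begin{proof}
Choose the points to maximize $|\det E|$. By Cramer's rule,
$\mathcal R\subseteq v_0+E[-1,1]^q$, which gives the first assertion. If
$w(u,\mathcal R)\le6$ then $\|E^\T u\|_\infty\le6$. The latter set of vectors
has volume $12^q/|\det E|$.
\end{proof}

\subsection{Deterministic Algorithms}

As in Nemirovski's parallel lower bound \cite{Ne}, the solver discloses one new
affine function per round. Its gradient must be large and uncertain enough to
defeat the current round, yet small enough to leave room for the later ones.

\begin{theorem}
\label{thm:lower}
If a deterministic $(r,W)$-algorithm succeeds on every $(4r,\gamma)$-simple
covering program, then $W\ge c\,r^{-p-1}\psi^\alpha$.
\end{theorem}

\begin{proof}
Since $W\ge1$, we may assume that $\psi^\alpha\ge2^p$.

\textit{Step 1: the gradients.} For $0\le t<r$, define $y_t$ by
$G(y_t)=G(p)-t\alpha$, so that $y_0=p$ and $y_{r-1}=\alpha$. Put
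$\ell_t\triangleq y_{t-1}-y_t$ for $1\le t<r$, and $\ell_r\triangleq1$. On
$[\alpha,p]$ the slope of $G$ lies between $\alpha$ and $p$. Hence
$\alpha/p\le\ell_t\le1$, and $\psi^{\ell_t}\ge2$.

Let $B_0\triangleq I$ and $B_t\triangleq B_{t-1}+u_tu_t^\T$, where the vectors
$u_t$ are drawn as follows. Given $u_1,\dots,u_{t-1}$, let $s_i^2$ be the
eigenvalues of $B_{t-1}$. Draw $u_t$ uniformly from the origin-centered
ellipsoid $\mathcal E_t$ whose axes are the corresponding eigenvectors and whose
semi-axes have lengths
\[
(2r)^{-1/2}\min\{\psi^{\ell_t}s_i,\ \psi\}.
\]
Then $\|u_t\|_2^2\le\psi^2/(2r)$, so $I\preceq B_t\preceq\psi^2I$ for all
$t\le r$. Also,
\[
\frac{\det B_t}{\det B_{t-1}}=1+u_t^\T B_{t-1}^{-1}u_t
\le1+\frac{\psi^{2\ell_t}}{2}\le\psi^{2\ell_t}.
\]
It follows that $\sqrt{\det B_{t-1}}\le\psi^{p-y_{t-1}}$. The numbers
$z_i\triangleq1-\log_\psi s_i$ therefore lie in $[0,1]$ and sum to at least
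$y_{t-1}$. We obtain $\sum_i\min\{\ell_t,z_i\}\ge\alpha$, from \eqref{eq:Gb} if
$t<r$ and from $y_{r-1}=\alpha$ if $t=r$. The $i$-th semi-axis equals
$(2r)^{-1/2}s_i\psi^{\min\{\ell_t,z_i\}}$, so
\begin{equation}
\label{eq:volE}
\vol\mathcal E_t\ge c\,r^{-p/2}\psi^\alpha\sqrt{\det B_{t-1}}.
\end{equation}

\textit{Step 2: the program.} Draw a point $a$ uniformly from $\mathcal Q$ and
$\xi_1,\dots,\xi_r$ uniformly from $[0,1]$, independently of each other and of
the $u_t$. Define
\[
k_t\triangleq\lfloor u_t^\T a+\xi_t\rfloor,\qquad
\varphi_t(\theta)\triangleq u_t^\T\theta+\xi_t-k_t.
\]
Since $\varphi_t(a)\in[0,1)$, no side contains $a$. A test of $\mathcal R$ in
round $t$ is answered by the first applicable rule:
\begin{enumerate}
\item If a side $\mathcal S_j^\pm$ with $j\le t$, or a decoy from an earlier
round, contains $\mathcal R$, return the first such member in a fixed order.
\item If $\mathcal R\subseteq\mathcal Z_t$, create a decoy equal to $\mathcal R$
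and return it.
\item Reject $\mathcal R$.
\end{enumerate}
Sides are labeled by index and sign, and decoys by round and position in the
round. The final program consists of all sides, $\mathcal Z_r$ and all created
decoys. It is $(4r,\gamma)$-simple by Lemma~\ref{lem:nested}.

Every answer is valid for this program. This is clear for acceptances. A simplex
rejected in round $t$ lies in no member named in rule~1. All other members lie
in $\mathcal Z_t$, which does not contain the simplex.

The algorithm must therefore succeed. Only sides and decoys are returned, so $a$
lies in a decoy. Hence, for some $t$, the following event $F_t$ occurs: some
simplex $\mathcal R$ tested in round $t$ satisfies
\begin{equation}
\label{eq:event}
a\in\mathcal R\quad\text{and}\quad w(u_t,\mathcal R)\le6.
\end{equation}

\textit{Step 3: counting histories.} The tests of round $t$ are determined by
$(u_j,\xi_j,k_j)_{j<t}$. Condition on $(u_j,\xi_j)_{j<t}$, and let $M_t$ be the
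number of values taken by $k=(k_1,\dots,k_{t-1})$ as $a$ ranges over
$\mathcal Q$. All possible tests of round $t$ then belong to a fixed list of at
most $WM_t$ simplices. Under this conditioning, $a$ and $u_t$ are independent
and uniform in $\mathcal Q$ and $\mathcal E_t$. By \eqref{eq:width}, each listed
simplex satisfies \eqref{eq:event} with probability at most
$24^p/\vol\mathcal E_t$. Thus
\begin{equation}
\label{eq:Ft}
\Pr\big[F_t\mid(u_j,\xi_j)_{j<t}\big]\le24^p\,WM_t/\vol\mathcal E_t.
\end{equation}

We have $M_1=1$. For $t>1$, let $U$ have rows $u_1^\T,\dots,u_{t-1}^\T$ and let
$\xi=(\xi_1,\dots,\xi_{t-1})$. An integer vector $k$ can occur only if $k-\xi$
lies in the zonotope $U\mathcal Q+[-1,0]^{t-1}$. Averaging over $\xi$ bounds the
mean of $M_t$ by the volume of this zonotope. That volume is the sum of the
absolute values of the maximal minors of $[U,\,I]$ \cite{Sh}. There are
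$\binom{p+t-1}{p}\le r^p$ such minors. By the Cauchy--Binet formula, their
squares sum to $\det(I+UU^\T)=\det B_{t-1}$. The Cauchy--Schwarz inequality now
gives
\begin{equation}
\label{eq:Mt}
\mathbb E[M_t\mid u_1,\dots,u_{t-1}]\le r^{p/2}\sqrt{\det B_{t-1}}.
\end{equation}

Combining \eqref{eq:volE}, \eqref{eq:Ft} and \eqref{eq:Mt}, the determinants
cancel and $\Pr[F_t]\le Cr^pW\psi^{-\alpha}$. One of $F_1,\dots,F_r$ always
occurs, so $1\le Cr^{p+1}W\psi^{-\alpha}$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

\subsection{Randomized Algorithms}

The decoys above depend on the tests that are actually made. Against a
randomized algorithm, the program and the solver must be fixed before the coins
are tossed. We therefore use a universal family of decoys.

Let $\pi$ be the projection on the first $q$ coordinates and let $\mu>0$. Fix a
grid of cubes in $\reals^q$. Replace a convex subset of $\pi(\Theta)$ by the
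convex hull $\mathcal Y$ of the cubes that meet it. By Steiner's formula, if the
grid is fine enough, this adds at most $\mu$ to the volume of any such subset.
The \textit{$(q,\mu)$-decoys} are the finitely many sets
$\Theta\cap\pi^{-1}(\mathcal Y)$ with $\vol\mathcal Y\le2\mu$. Every simplex
$\mathcal R\subseteq\Theta$ with $\vol\pi(\mathcal R)\le\mu$ lies in one of
them.

\begin{theorem}
\label{thm:random}
Suppose that a randomized $(r,W)$-algorithm succeeds with probability greater
than $1/2$ on every $(4r,\gamma)$-simple covering program, for every fixed rule
of choosing among valid answers. Then
\[
r\ge\frac{p(p+1)}{8}\,\frac{\log(\psi/2)}{\log(CrW)}-p.
\]
\end{theorem}

\begin{proof}
Put $q\triangleq\lfloor p/2\rfloor$, $\mu\triangleq1/(4rW)$ and
\[
\eta\triangleq c_0(rW)^{-2/(q+1)},\qquad
n\triangleq\Big\lfloor\frac{\log(\psi/2)}{\log(1/\eta)}\Big\rfloor,
\]
where $c_0\le1/2$ is a small constant. Since $(p-q)(q+1)\ge p(p+1)/4$, it is
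enough to show that $r>(p-q)n$. Suppose otherwise.

For $1\le i\le p-q$ and $1\le j\le n$, draw an affine function $\lambda_{i,j}$
on $\reals^q$. All coefficients are independent and uniform in $[0,1/(2q+2)]$.
Define
\[
\varphi_{i,0}(\theta)\triangleq\theta_{q+i},\qquad
\varphi_{i,j}\triangleq(\varphi_{i,j-1}-\lambda_{i,j}\circ\pi)/\eta.
\]
As $\|\nabla\lambda_{i,j}\|_2\le1/2$ and $\eta\le1/2$, we have
$\|\nabla\varphi_{i,j}\|_2\le2\eta^{-j}\le\psi$. Let
$\varphi_1,\dots,\varphi_r$ be the first $r$ of the functions with $j\ge1$, in
lexicographic order. The members are, in this order, the $(q,\mu)$-decoys,
$\mathcal S_1^\pm,\dots,\mathcal S_r^\pm$ and $\mathcal Z_r$. The solver returns
the first member that contains the tested simplex. The program is
$(4r,\gamma)$-simple by Lemma~\ref{lem:nested}.

Let $\Gamma$ be the set of $\theta$ with $\pi(\theta)\in[0,1]^q$ and
$\varphi_{i,n}(\theta)=0$ for all $i$. It projects onto $[0,1]^q$, where
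$0\le\lambda_{i,j}\le1/2$. Downward induction on $j$ shows that
$\varphi_{i,j}\in[0,1)$ on $\Gamma$ for $0\le j\le n$. Hence
$\Gamma\subseteq\mathcal Q$, and $\Gamma$ meets no side.

Consider a simulated run with the same coins, in which the member list is
truncated after $\mathcal S_t^\pm$ during round $t$. The members returned in
this run do not cover $\Gamma$, because the projections of at most $rW$ decoys
have total volume at most $1/2$. All members removed in round $t$ lie in
$\mathcal Z_t$. The real run therefore agrees with the simulated one unless some
simulated test $\mathcal R$ of some round $t$ lies in $\mathcal Z_t$ and in no
decoy.

Let $\varphi_t=\varphi_{i,j}$. Condition on the coins and on
$\varphi_1,\dots,\varphi_{t-1}$. This fixes $\varphi_{i,j-1}$ and the simulated
tests of round $t$. If such a test $\mathcal R$ lies in no decoy, then
$\vol\pi(\mathcal R)>\mu$. By Lemma~\ref{lem:width}, $\mathcal R$ has $q+1$
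points whose projections $v_0,\dots,v_q$ satisfy $|\det E|\ge2^{-q}\mu$. The
inclusion $\mathcal R\subseteq\mathcal Z_t$ confines each of the values
$\lambda_{i,j}(v_0),\dots,\lambda_{i,j}(v_q)$ to a fixed interval of length
$6\eta$. The linear map from the coefficients of $\lambda_{i,j}$ to these values
has determinant $\pm\det E$. So the inclusion has probability at most
$C\eta^{q+1}/\mu$.

Summing over all tests, the runs differ with probability at most
$C(rW)^2\eta^{q+1}=Cc_0^{q+1}$, which is at most $1/2$ for small $c_0$. For some
fixed choice of the $\lambda_{i,j}$, the algorithm thus succeeds with
probability at most $1/2$, a contradiction.
\end{proof}

The same decoys show that the power of $N$ in Theorem~\ref{thm:upper} must grow
linearly with $p$.

\begin{theorem}
Let $8\le N\le\psi$. Suppose that a randomized $(r,W)$-algorithm succeeds, in
the sense of Theorem~\ref{thm:random}, on every $(N,\gamma)$-simple covering
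program. Then $rW\ge cN^{p/2}$.
\end{theorem}

\begin{proof}
Draw $u$ uniformly from $(N/(4D))\ball$. Use the patches
$\{|u^\T\theta-k|\le2\}$ for all integers $k$ within $1/2$ of $u^\T\Theta$.
There are at most $N/4+2\le N/2$ of them, and each ball $\gamma\ball+\theta$
with $\theta\in\Theta$ lies in one. List the $(p,\mu)$-decoys, with
$\mu=1/(4rW)$, ahead of the patches, and return the first valid member.

A simulated run that uses only the decoys is independent of $u$ and covers
volume at most $1/2$. A simulated test that lies in no decoy has volume greater
than $\mu$. By \eqref{eq:width}, it lies in a patch with probability at most
$C/(\mu N^p)$. The real run therefore succeeds with probability at most
$C(rW)^2N^{-p}$, on average over $u$.
\end{proof}

\subsection{Comparison with Bisection}

The method of \cite{MA,MACB} triangulates $\Theta$ on its vertices and then
splits simplices at edge midpoints. Each leaf takes at least one solver call.

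\begin{theorem}
\label{thm:bisection}
Fix a triangulation of $\Theta$ on its vertices and a midpoint bisection rule in
which the split edge depends only on the simplex. There is a
$(4,\gamma)$-simple covering program with at most three members for which every
tree with certified leaves has at least $c\psi^{p-1}$ leaves.
\end{theorem}

\begin{proof}
We may assume that $\psi$ is large. Draw $a,u_1,\xi_1$ as in the proof of
Theorem~\ref{thm:lower} with $r=1$, so that $u_1$ is uniform in
$(\psi/\sqrt2)\ball$. Take the members $\mathcal S_1^\pm$ and $\mathcal Z_1$.

The infinite bisection tree does not depend on the program, and it has at most
$C2^n$ nodes of depth at most $n$. By \eqref{eq:width}, each satisfies
\eqref{eq:event} with probability at most $C\psi^{-p}$. We can thus choose $n$
with $2^n\ge c\psi^p$ such that none does, with probability at least $1/2$. Fix
$u_1,\xi_1$ for which this holds for a set of points $a$ of volume at least
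$1/2$. As $k_1$ takes at most $C\psi$ values, a subset of volume at least
$c/\psi$ shares one value of $k_1$, and hence one program.

A certified leaf containing a point of this subset lies in $\mathcal Z_1$, so it
satisfies \eqref{eq:event}. Its depth therefore exceeds $n$, and its volume is
at most $C\psi^{-p}$. At least $c\psi^{p-1}$ leaves are needed to cover the
subset.
\end{proof}

\begin{corollary}
\label{cor:rounds}
Fix $\Theta$ and let $\psi\to\infty$, with $N\ge\log\psi$, $\log N=o(\log W)$
and $\log W=o(\log\psi)$. Put
\[
r_0\triangleq\frac{p(p+1)}{2}\,\frac{\log\psi}{\log W}.
\]
On $(N,\gamma)$-simple programs with $W$ tests per round, the optimal
deterministic worst-case number of rounds is $(1+o(1))r_0$. Randomized
algorithms need at least $(1/4-o(1))r_0$ rounds. Bisection as in
Theorem~\ref{thm:bisection}, with a test for each leaf, needs at least
$\psi^{p-1-o(1)}$ rounds in the worst case.
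\end{corollary}

\begin{proof}
We have $r_0\to\infty$ and $r_0=o(\log\psi)$. For $r\le2r_0$, it follows that
eventually $4r\le N$, and that $Nr\log\psi=W^{o(1)}$. Fix $\zeta\in(0,1)$ and
let $r=\lfloor(1\pm\zeta)r_0\rfloor$. Eventually $\alpha=p(p+1)/(2r)$, so
$\psi^\alpha=W^{1/(1\pm\zeta)+o(1)}$. Theorem~\ref{thm:upper} shows that the
larger $r$ suffices, and Theorem~\ref{thm:lower} shows that the smaller does
not. The other two assertions follow from Theorems~\ref{thm:random} and
\ref{thm:bisection}.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For programs that have a small solution with positive overlap, we found the
exponent that governs the trade-off between rounds and cores for deterministic
cell-testing algorithms in fixed dimension. In the range of
Corollary~\ref{cor:rounds}, the worst-case parallel time of bisection can be
reduced from a power of $\psi$ to \eqref{eq:rounds}, and no deterministic choice
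of cells does better.

Three questions remain. The randomized constant is known only within a factor of
four. Algorithm~\ref{alg} has large prefactors and its work between rounds is
not counted, so a practical version is still to be found. Finally, our lower
bounds do not cover methods that read the algebraic description of \eqref{eq:P}
or let the solver optimize the vertices of the cell. A deterministic method that
beats \eqref{eq:rounds} must use some such access beyond tests.

\end{document}
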